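# Finite Sample Limits for the Identification of Weakly Excited Reciprocal Networks

Claude

*Autonomous unpublished manuscript*

***Abstract*— We study the estimation of the edge weights of a $p$-node Bernoulli Autoregressive (BAR) model from one trajectory when the noise level $\gamma$, which provides persistent excitation, is small. Over networks whose opposite edges have weights within a factor $1+\rho$, we show that a Frobenius error $\epsilon$ below an absolute constant requires order $\epsilon^{-2}(p^2+p/\gamma+p^2\min\{\rho/\epsilon,1/\gamma\})$ observations. For $\rho\le1$, and for unrestricted networks ($\rho=\infty$), an explicit estimator attains this bound up to two logarithmic factors from any initial state. Up to these factors, symmetry reduces the sample complexity by $\min\{p,1/\gamma\}$, and approximate symmetry produces an $\epsilon^{-3}$ regime.**

***Index Terms*— Identification, Markov chains, Minimax lower bounds, Persistent excitation, Sample complexity**

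## I. Introduction

The amount of data needed to identify a dynamical system depends on how strongly the system is excited. For linear systems with i.i.d. noise, this dependence is well understood. Least squares can be analyzed without mixing arguments [2]. For stable systems under suitable noise assumptions, its squared Frobenius error after sufficiently many steps $T$ has order $\mathrm{tr}(\Sigma_w)\,\mathrm{tr}(\Sigma_x^{-1})/T$, where $\Sigma_w$ and $\Sigma_x$ are the noise and state covariances [3].

In binary-state networks, the variance of an update depends on the state. A basic example is the Bernoulli Autoregressive (BAR) model [4], in which

$$X_i(k+1)\sim\mathrm{Ber}\left(\mathbf a_i^\top\mathbf X(k)+c_i\right),\qquad i\in[p]. \tag{1}$$

We say that the noise level is at least $\gamma$ if every Bernoulli parameter in (1) lies in $[\gamma,1-\gamma]$. Small values of $\gamma$ describe rare spontaneous changes of opinion or rare external infections. Some nodes may then fluctuate constantly while others are nearly frozen, and the two groups may change over time.

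Xie, Katselis, Beck and Srikant [1] analyze an indirect Maximum Likelihood Estimator of $\mathbf\Theta=[\mathbf A,\mathbf c]$, where $\mathbf A=[\mathbf a_1,\dots,\mathbf a_p]^\top$. Their Theorem 1 and inequality (26) give Frobenius error $\epsilon$ after $O(p^5\log p/(\gamma^4\epsilon^2))$ observations, subject to a further condition involving the Dobrushin coefficient. Lower bounds are known for related tasks. The authors of [4] treat recovery of the BAR graph. For repeated runs of the noiseless voter model, [5] gives an error bound and a lower bound for locally stable estimators, and [6] finds the threshold for recovering a directed Erdős–Rényi graph. These results do not determine the cost of weak excitation in (1).

In this note, we show that this cost is governed by reciprocity. Suppose that $a_{ij}$ and $a_{ji}$ agree within a factor $1+\rho$ for all $i,j$, and set

$$M=p^2+\frac p\gamma+p^2\min\left\{\frac\rho\epsilon,\frac1\gamma\right\}. \tag{2}$$

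For $\epsilon$ below an absolute constant, every estimator of $\mathbf A$ needs $\Omega(M/\epsilon^2)$ observations in the worst case. For $\rho\in[0,1]\cup\{\infty\}$, we match this bound up to logarithmic factors. This gives the following orders.

| Network | Sample complexity |
|---|---|
| Directed, $\rho=\infty$ | $p^2/(\gamma\epsilon^2)$ |
| Symmetric, $\rho=0$ | $(p^2+p/\gamma)/\epsilon^2$ |
| $0<\rho\le1$ and $\gamma\le\epsilon/\rho\le\min\{1,p\gamma\}$ | $\rho p^2/\epsilon^3$ |

Thus the noise in a symmetric network can fall to $1/p$ without changing the order of the sample complexity. The estimator of [1] does not share this property, even after symmetrization. For sufficiently small $\epsilon$, depending on $(p,\gamma,\rho)$, we also remove the logarithms and include $\mathbf c$ in the error.

## II. Preliminaries

The updates in (1) are conditionally independent given $\mathbf X(k)$. We observe $\{\mathbf X(k)\}_{k=0}^T$, where $T\ge2$ and $\mathbf X(0)\sim\mu$, and we write $\pi$ for the stationary measure. Throughout, $p\ge2$ and $\gamma\in(0,1/4]$. For $\rho\in[0,\infty]$, let $\Theta(\gamma,\rho)$ consist of all $[\mathbf A,\mathbf c]$ with $a_{ij}\ge0$, $c_i\ge\gamma$, $\|\mathbf a_i\|_1+c_i\le1-\gamma$ and

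$$|a_{ij}-a_{ji}|\le\rho\min\{a_{ij},a_{ji}\},\qquad\forall i,j\in[p]. \tag{3}$$

Condition (3) is omitted when $\rho=\infty$.

Let $\mathcal F_k=\sigma(\mathbf X(0),\dots,\mathbf X(k))$, $\vartheta_i(\mathbf x)=\mathbf a_i^\top\mathbf x+c_i$ and $v(t)=t(1-t)$. Define

$$v_i(k)=v(\vartheta_i(\mathbf X(k)))\in[\gamma/2,1/4],\qquad\bar u_i(k)=v_i(k)+1/p\in[1/p,1].$$

For a confidence parameter $\delta\in(0,1/2)$, put

$$L=\log(pT/\delta),\qquad\Lambda=1+\log p,\qquad\kappa=\frac{p\gamma}{p\gamma+2}.$$

Then $v_i(k)\ge\kappa\bar u_i(k)$ and $p^2/\kappa=p^2+2p/\gamma$. The letter $C$ denotes absolute constants that may change from line to line.

We construct the estimator in three steps.

*1) Forecasts.* With $\mathbf z(\mathbf x)=[\mathbf x^\top,1,0]^\top$, we have $\vartheta_i(\mathbf x)=\mathbf z(\mathbf x)^\top\boldsymbol\omega^*$ for some $\boldsymbol\omega^*$ in the probability simplex of $\mathbb R^{p+2}$. For each node $i$, we generate points $\boldsymbol\omega_k$ of this simplex and set

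$$f_{i,k}(\mathbf x)=\mathbf z(\mathbf x)^\top\boldsymbol\omega_k,\qquad u_{i,k}(\mathbf x)=v(f_{i,k}(\mathbf x))+1/p.$$

Write $f_i(k)$, $u_i(k)$ and $\mathbf z_k$ for the values at $\mathbf x=\mathbf X(k)$. Starting from uniform $\boldsymbol\omega_0,\boldsymbol\omega_1$ and $\mathbf V_{-2}=\mathbf V_{-1}=\mathbf I$, let

$$\begin{aligned}
\mathbf V_k&=\mathbf V_{k-2}+\mathbf z_k\mathbf z_k^\top/u_i(k),\qquad r_k=(X_i(k+1)-f_i(k))/u_i(k),\\
\Phi_k(\boldsymbol\omega,\boldsymbol\omega')&=8p\,\mathrm{KL}(\boldsymbol\omega\|\boldsymbol\omega')+\tfrac12(\boldsymbol\omega-\boldsymbol\omega')^\top\mathbf V_k(\boldsymbol\omega-\boldsymbol\omega'),\\
\boldsymbol\omega_{k+2}&=\arg\max_{\boldsymbol\omega}\left\{r_k\mathbf z_k^\top(\boldsymbol\omega-\boldsymbol\omega_k)-\Phi_k(\boldsymbol\omega,\boldsymbol\omega_k)\right\}.
\end{aligned}\tag{4}$$

Even and odd times are treated separately, so that the function $f_{i,k}$ is $\mathcal F_{k-1}$-measurable.

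*2) Edge statistics.* Given the past, $X_j(k)$ acts as a randomized input whose effect on $X_i(k+1)$ is $a_{ij}$. Let $\hat q=f_j(k-1)$ be the forecast of this input. Let $\mathbf x^0,\mathbf x^1$ be obtained from $\mathbf X(k)$ by setting its $j$-th entry to $0,1$, and write

$$\hat E[\phi(\mathbf x)]=(1-\hat q)\phi(\mathbf x^0)+\hat q\,\phi(\mathbf x^1).$$

Let $\mathcal T$ be the set of powers of two in $[1/(4p),1]$. For $\tau\in\mathcal T$, define

$$\begin{aligned}
W(\mathbf x)&=\min\{1/u_{i,k}(\mathbf x),\ \tau/u_j(k-1)\},\\
N_{ij}^\tau&=\sum_{k=1}^{T-1}(X_j(k)-\hat q)\,\hat E\left[W(\mathbf x)(X_i(k+1)-f_{i,k}(\mathbf x))\right],\\
D_{ij}^\tau&=\sum_{k=1}^{T-1}(X_j(k)-\hat q)\,\hat E\left[W(\mathbf x)(X_j(k)-x_j)\right]\ge0.
\end{aligned}$$

The indices of $\hat q$, $\hat E$ and $W$ are suppressed.

*3) Selection.* Let $\hat{\mathbf A}$ be any matrix with entries in $[0,1]$ that satisfies (3) and

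$$|N_{ij}^\tau-\hat a_{ij}D_{ij}^\tau|\le C_1\left(\sqrt{L(1+\tau p\hat a_{ij})D_{ij}^\tau}+\sqrt\tau\,pL\right) \tag{5}$$

for all $i,j\in[p]$ and $\tau\in\mathcal T$. If there is none, set $\hat{\mathbf A}=\mathbf 0$. The absolute constant $C_1$ is fixed in Proposition 2. Each inequality (5) defines an interval, so this step is a two-variable linear feasibility problem for each pair of nodes. The estimator does not use $\gamma$.

## III. Main Results

We begin with the lower bound. All proofs omitted from this section are in the Appendix.

**Theorem 1:** There are absolute constants $c_0,\epsilon_0>0$ with the following property. Let $\rho\in[0,\infty]$, $0<\epsilon\le\epsilon_0$ and $T\le c_0M/\epsilon^2$. For every estimator $\tilde{\mathbf A}$, there is $\mathbf\Theta\in\Theta(\gamma,\rho)$ such that

$$P\left(\|\tilde{\mathbf A}-\mathbf A\|_F\ge\epsilon\right)>1/4.$$

This holds for the initialization $\mathbf X(0)=\mathbf 0$ and also for $\mathbf X(0)\sim\pi$.

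The upper bound uses the following form of Freedman's inequality.

**Lemma 1:** Let $Y_1,\dots,Y_n$, $n\le T$, be an adapted sequence with $|Y_k|\le b$. Let $m_k$ be the conditional means and $V$ the sum of the conditional second moments. For $\ell\ge1$, with probability at least $1-2Te^{-\ell}$,

$$\Big|\sum_k(Y_k-m_k)\Big|\le C(\sqrt{V\ell}+b\ell).$$

If $Y_k\ge0$, then on the same event each of $\sum_kY_k$ and $\sum_km_k$ is at most twice the other plus $Cb\ell$.

*Proof:* By [7], the probability of a deviation of size $t$ together with $V\le\sigma^2$ is at most $2\exp(-t^2/(2\sigma^2+4bt))$. Take a union bound over $\sigma^2\in\{b^2,2b^2,\dots,Tb^2\}$. For nonnegative variables, use $V\le b\sum_km_k$. ■

The proofs below apply Lemma 1 to at most $Cp^3$ sequences. Taking $\ell=CL$, all these applications hold on an event $\mathcal E$ with $P_\mu(\mathcal E)\ge1-\delta$.

We first control the forecast errors relative to the forecast variances. Let

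$$e_i(k)=\vartheta_i(\mathbf X(k))-f_i(k),\qquad\chi_i(k)=e_i(k)^2/u_i(k).$$

**Proposition 1:** On $\mathcal E$, $\sum_{k=0}^{T-1}\chi_i(k)\le CpL$ for every $i\in[p]$.

The bias of the edge statistics is a sum of products of two forecast errors. Proposition 1 therefore yields valid confidence intervals.

**Proposition 2:** For a sufficiently large absolute constant $C_1$, the true matrix $\mathbf A$ satisfies all the inequalities (5) on $\mathcal E$.

The length of an interval depends on how much the input $j$ fluctuates relative to the output $i$. We call the ordered pair $(i,j)$ *excited at scale $\tau$* if

$$\Psi_{ij}^\tau:=\sum_{k=1}^{T-1}\min\left\{1,\frac{v_j(k-1)}{\tau\kappa\,\bar u_i(k)}\right\}\ge\frac T{4\Lambda}.$$

The next two propositions assume that, for a sufficiently large absolute constant $C_2$,

$$\kappa T\ge C_2p^2\Lambda L. \tag{6}$$

**Proposition 3:** Assume (6). On $\mathcal E$, if $(i,j)$ is excited at scale $\tau\in\mathcal T$, then

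$$(\hat a_{ij}-a_{ij})^2\le\frac{C\Lambda L}{\kappa T}\left(\frac1\tau+pa_{ij}\right).$$

It remains to determine which pairs are excited. Define

$$B_{ij}=\frac1T\sum_{k=2}^{T-1}\frac{\bar u_i(k-2)}{v_j(k-1)}\le\frac2\gamma.$$

**Proposition 4:** Assume (6), and fix $\eta\in(0,1]$. The following hold for all $i,j\in[p]$.

(a) At least one of $(i,j)$ and $(j,i)$ is excited at scale $1$.

(b) The pair $(i,j)$ is excited at some scale $\tau\in\mathcal T$ with $1/(\kappa\tau)\le1/\kappa+4B_{ij}$.

(c) On $\mathcal E$, $\ \sum_{i:\,a_{ji}\ge\eta}B_{ij}\le9/\min\{\eta,\gamma\}$.

Part (a) holds on every trajectory: two nodes cannot each be persistently quieter than the other. This suffices for symmetric networks, where either direction reveals the common weight. Part (c) says that a node inherits fluctuations from the nodes that influence it. This allows the two directions to be estimated separately when they are only comparable.

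We can now prove the matching upper bound.

**Theorem 2:** Let $\rho\in[0,1]\cup\{\infty\}$, $\epsilon\in(0,1]$ and $\delta\in(0,1/2)$. For every $\mathbf\Theta\in\Theta(\gamma,\rho)$ and every initial measure $\mu$,

$$P_\mu\left(\|\hat{\mathbf A}-\mathbf A\|_F<\epsilon\right)\ge1-\delta$$

whenever

$$T\ge\frac C{\epsilon^2}\left(p^2+\frac p\gamma+p^2\min\left\{\frac\rho\epsilon,\frac1\gamma\right\}\right)\log p\,\log\frac{pT}\delta.$$

*Proof:* The hypothesis implies (6). We work on $\mathcal E$, where the selection step is feasible by Proposition 2. Put $\Delta_{ij}=|\hat a_{ij}-a_{ij}|$, and let $\sigma^2=C\Lambda L/T$ with the constant of Proposition 3. Let $F_{ij}=\sigma^2(1+pa_{ij})/\kappa$. Since the row sums of $\mathbf A$ are at most one, $\sum_{i,j}F_{ij}\le2\sigma^2p^2/\kappa$. Propositions 3 and 4(b) give

$$\Delta_{ij}^2\le F_{ij}+4\sigma^2B_{ij}. \tag{7}$$

Summing yields $\|\hat{\mathbf A}-\mathbf A\|_F^2\le C\sigma^2p^2/\gamma$. This proves the theorem when $\rho/\epsilon\ge1/\gamma$.

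Otherwise $\rho\le1$. Take $\eta=\min\{1,\epsilon/(4p\rho)\}$, with $\eta=1$ if $\rho=0$. For pairs with $a_{ji}\ge\eta$, we use (7) and Proposition 4(c). If $a_{ji}<\eta$, condition (3) for both matrices gives

$$\Delta_{ij}\le\rho\hat a_{ji}+\Delta_{ji}+\rho a_{ji}\le2\Delta_{ji}+2\rho\eta.$$

By Propositions 3 and 4(a), either $\Delta_{ij}^2\le F_{ij}$ or $\Delta_{ji}^2\le F_{ji}$. Hence these pairs satisfy $\Delta_{ij}^2\le F_{ij}+8F_{ji}+8\rho^2\eta^2$. Altogether,

$$\|\hat{\mathbf A}-\mathbf A\|_F^2\le C\sigma^2\left(\frac{p^2}\kappa+\frac p\gamma+\frac p\eta\right)+8p^2\rho^2\eta^2\le C\sigma^2M+\frac{\epsilon^2}2.$$

The right-hand side is less than $\epsilon^2$ under the stated condition on $T$. ■

Several ingredients of these proofs have precedents. Theorem 1 uses Assouad's method [8]. The recursion (4) combines the regularizers of exponentiated gradient [9] and the online Newton step [10]. Subtracting forecasts from both input and output goes back to Robinson [11], and weighted versions for adaptively collected data are developed in [12]. The step specific to the present problem is Proposition 4, which replaces the minimum-eigenvalue and mixing estimates of [1].

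Finally, at high accuracy the lower bound is attained up to a constant, for the full error considered in [1].

**Theorem 3:** For every $\rho\in[0,\infty]$ there is $\epsilon_1=\epsilon_1(p,\gamma,\rho)>0$ such that the following holds. If $0<\epsilon\le\epsilon_1$ and $T\ge CM/\epsilon^2$, a two-stage weighted least-squares estimator $\tilde{\mathbf\Theta}$ satisfies

$$P_\mu\left(\|\tilde{\mathbf\Theta}-\mathbf\Theta\|_F<\epsilon\right)\ge3/4$$

for all $\mathbf\Theta\in\Theta(\gamma,\rho)$ and all $\mu$.

## IV. Examples

*Noisy voter models.* On an undirected graph with weights $w_{ij}$ and positive weighted degrees $\deg(i)$, take $a_{ij}=(1-2\gamma)w_{ij}/\deg(i)$ and $c_i=\gamma$. This model belongs to $\Theta(\gamma,\rho)$ when the degrees of adjacent nodes agree within a factor $1+\rho$. Let $\gamma=1/p$, $\rho\le1$, and fix $\epsilon\le\epsilon_0$ and $\delta$. Then $O(p^2\log^2p)$ observations suffice by Theorem 2. General directed networks at the same noise level require $\Omega(p^3)$, and the bound from [1] quoted in Section I is of order $p^9\log p$.

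*The indirect Maximum Likelihood Estimator.* Grouping observations by state, as in [1, eq. (16)], shows that the estimator of [1] is the least-squares regression of $\mathbf X(k+1)$ on $[\mathbf X(k)^\top,1]^\top$. Take $\mathbf A=\mathbf 0$, with $c_i=1/4$ for $\lfloor p/2\rfloor$ nodes and $c_i=\gamma$ for the others. This network is symmetric, and its states are i.i.d. for $k\ge1$. After multiplication by $\sqrt T$, the error in entry $(i,j)$ equals

$$\frac1{v(c_j)\sqrt T}\sum_k(X_i(k+1)-c_i)(X_j(k)-c_j)+o_P(1).$$

By the martingale central limit theorem, these entries converge to independent centered Gaussians with variances $v(c_i)/v(c_j)$. The squared Frobenius error is therefore asymptotically of order $p^2/(\gamma T)$, and so is that of the symmetric part of the estimate. By Theorem 3, both are suboptimal on symmetric networks by a factor of order $\min\{p,1/\gamma\}$.

## V. Conclusion

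We have determined, up to logarithmic factors, the sample complexity of estimating BAR edge weights as a joint function of dimension, noise level, accuracy and reciprocity, for $\epsilon\le\epsilon_0$ and $\rho\in[0,1]\cup\{\infty\}$. No mixing coefficient enters the result. For $1<\rho<\infty$, for the intercepts, and for the removal of the logarithms, we have established a matching upper bound only in the high-accuracy range of Theorem 3.

## Appendix

### A. Proof of Theorem 1

First let $\mathbf X(0)=\mathbf 0$ and $\epsilon\le1/24$. Consider a family of models indexed by $\mathbf b\in\{0,1\}^m$, in which each bit changes its own entry of $\mathbf A$ by $\alpha=6\epsilon/\sqrt m$. Suppose that trajectory laws differing in one bit have Kullback–Leibler divergence at most $1/50$. By Pinsker's inequality, their total variation distance is at most $1/10$.

Choose $\mathbf b$ uniformly, and decode each bit by rounding the corresponding entry of $\tilde{\mathbf A}$. Each bit is wrong with probability at least $0.45$. Hence at least $m/9$ bits are wrong with probability at least $0.45-1/9>1/3$. On this event,

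$$\|\tilde{\mathbf A}-\mathbf A\|_F^2\ge(m/9)(\alpha/2)^2=\epsilon^2.$$

We use three families. Let $n=\lfloor p/2\rfloor$, $I=\{1,\dots,n\}$ and $J=\{n+1,\dots,2n\}$. Unspecified entries of $\mathbf A$ are zero. In each family the row sums are at most $1/2$ and $c_i\in[\gamma,1/4]$. Divergences are bounded by the chain rule and by

$$\mathrm{KL}(\mathrm{Ber}(s)\|\mathrm{Ber}(t))\le(s-t)^2/v(t)\le6(s-t)^2,\qquad t\in[1/4,3/4].$$

*Dense symmetric networks* ($m=n^2$). Set $a_{ij}=a_{ji}=\alpha b_{ij}$ for $i\in I$, $j\in J$, and let all intercepts be $1/4$. One bit changes two Bernoulli parameters by at most $\alpha$, so the divergence is at most $12T\alpha^2$. This gives a lower bound of order $p^2/\epsilon^2$.

*Quiet pairs* ($m=n$). Set $a_{i,n+i}=a_{n+i,i}=1/4+\alpha b_i$ for $i\in I$, and let all intercepts be $\gamma$. By induction, $P(X_j(k)=1)\le2\gamma$ for all $j,k$. A bit affects a node only when its partner is in state $1$, and the Bernoulli parameter then lies in $[1/4,3/4]$. The divergence is at most $24\gamma T\alpha^2$, which gives order $p/(\gamma\epsilon^2)$.

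*Quiet nodes influencing noisy nodes* ($m=n^2$, $\rho\ge24\epsilon$). With $1/\infty=0$, set

$$a_{ji}=\alpha/\rho,\qquad a_{ij}=\alpha/\rho+\alpha b_{ij},\qquad i\in I,\ j\in J.$$

Condition (3) holds. Let the intercepts be $\gamma$ on $J$ and $1/4$ elsewhere. Then $P(X_j(k)=1)\le\gamma+6\epsilon/\rho$ for $j\in J$, so the divergence is at most $6T\alpha^2(\gamma+6\epsilon/\rho)$. This gives order $p^2\min\{\rho/\epsilon,1/\gamma\}/\epsilon^2$.

If $\rho<24\epsilon$, the last term of (2) is at most $24p^2$ and is covered by the first family. The largest of the bounds therefore has order $M/\epsilon^2$.

For the stationary initialization, drive a chain started at $\mathbf 0$ and a stationary chain with the same uniform variables. Since the row sums are at most $1/2$, each coordinate disagrees at time $k$ with probability at most $2^{-k}$. The chains thus agree from time $k_0=\lceil\log_2(20p)\rceil$ onward with probability at least $19/20$. A stationary estimator with error probability at most $1/4$ would give error probability at most $3/10<1/3$ from $T+k_0$ transitions started at $\mathbf 0$. Decreasing $c_0$ and $\epsilon_0$ absorbs $k_0$. ■

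### B. Proof of Proposition 1

We repeatedly use the following relation, valid for $q,f\in[0,1]$:

$$v(q)+(q-f)^2=v(f)+(q-f)(1-2f)\le v(f)+|q-f|. \tag{8}$$

Fix $i$ and a parity class of times, and abbreviate $e_k=e_i(k)$, $u_k=u_i(k)$, $\chi_k=\chi_i(k)$. Sums run over this class, and $K=\sum_k\chi_k$. Let $R_k\ge0$ be the maximum value in (4). The optimality condition and the three-point identity for the Bregman divergence $\Phi_k$ give

$$r_ke_k=r_k\mathbf z_k^\top(\boldsymbol\omega^*-\boldsymbol\omega_k)\le\Phi_k(\boldsymbol\omega^*,\boldsymbol\omega_k)-\Phi_k(\boldsymbol\omega^*,\boldsymbol\omega_{k+2})+R_k.$$

Since $\Phi_k(\boldsymbol\omega^*,\boldsymbol\omega_k)=\Phi_{k-2}(\boldsymbol\omega^*,\boldsymbol\omega_k)+\chi_k/2$, summation yields

$$\sum_kr_ke_k\le8p\log(p+2)+1+K/2+\sum_kR_k. \tag{9}$$

Put $\ell_k=\mathbf z_k^\top\mathbf V_k^{-1}\mathbf z_k/u_k$. Then $\ell_k\le\log(\det\mathbf V_k/\det\mathbf V_{k-2})$. Bounding the final determinant through its trace gives $\sum_k\ell_k\le(p+2)\log(1+pT)\le CpL$.

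Keeping only the quadratic part of $\Phi_k$ gives $R_k\le r_k^2u_k\ell_k/2$. Keeping only the entropic part gives

$$R_k\le8p\log\sum_l\omega_{k,l}\exp\left(\frac{r_k(z_{k,l}-f_i(k))}{8p}\right)\le\frac{r_k^2u_k}{8p}\le1.$$

Here we used $|r_k|\le p$ and $e^t\le1+t+t^2$ for $|t|\le1$. By (8),

$$E[r_k^2u_k|\mathcal F_k]\le1+|e_k|/u_k\le\tfrac32+\tfrac p2\chi_k.$$

Using the smaller of the two bounds on $R_k$, we obtain $E[R_k|\mathcal F_k]\le\ell_k+\chi_k/16$. Lemma 1 then gives $\sum_kR_k\le K/8+CpL$.

The variable $r_ke_k$ is bounded by $p$ in absolute value. Its conditional mean is $\chi_k$, and its conditional second moment is at most $p\chi_k$. By Lemma 1, $\sum_kr_ke_k\ge7K/8-CpL$. Substituting into (9) gives $K/4\le CpL$. Adding the two parity classes completes the proof. ■

### C. Proof of Proposition 2

Fix $i,j,\tau$, allowing $i=j$, and write $a=a_{ij}$, $N=N_{ij}^\tau$, $D=D_{ij}^\tau$. Let $\mathcal G_k$ be generated by $\mathcal F_{k-1}$ and $\{X_l(k):l\ne j\}$, and write $E_k=E[\,\cdot\,|\mathcal G_k]$. Given $\mathcal G_k$, the variable $X_j(k)$ is Bernoulli with parameter $q=\vartheta_j(\mathbf X(k-1))$. Suppressing $k$, define

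$$\begin{aligned}
&e=q-\hat q,\qquad\xi=X_j(k)-\hat q,\qquad g=\vartheta_i-f_{i,k},\qquad h=\tau/u_j(k-1),\\
&w=\hat E[W],\qquad s=\hat E[W|g|],\qquad\zeta=E_k[\chi_i(k)]+\chi_j(k-1).
\end{aligned}$$

All of these except $\xi$ are $\mathcal G_k$-measurable. We have $s\le w\le h\le\tau p$ and $he^2\le\tau\zeta$. Since $\chi_i(k)\le p$, Proposition 1 and Lemma 1 give $\sum_k\zeta\le CpL$.

Replacing $\hat q$ by $q$ in $\hat E$ changes $s$ by at most $h|e|$. By the Cauchy–Schwarz inequality and $W\le\min\{h,1/u_{i,k}\}$,

$$s\le\sqrt{hE_k[\chi_i(k)]}+h|e|,\qquad\text{so}\qquad s^2\le2h\zeta. \tag{10}$$

The $k$-th summand of $D$ equals $(1-\hat q)^2W(\mathbf x^0)$ if $X_j(k)=1$, and $\hat q^2W(\mathbf x^1)$ otherwise. Its conditional mean is

$$d=q(1-\hat q)^2W(\mathbf x^0)+(1-q)\hat q^2W(\mathbf x^1).$$

With $\bar D=\sum_kd$, Lemma 1 gives

$$\bar D\le2D+C\tau pL. \tag{11}$$

Moreover, $q\hat q\le\frac32\hat q^2+\frac12e^2$ and $(1-q)(1-\hat q)\le\frac32(1-\hat q)^2+\frac12e^2$. Therefore

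$$w\,v(q)\le\tfrac32d+\tfrac12\tau\zeta. \tag{12}$$

Let $\nu=X_i(k+1)-\vartheta_i(\mathbf X(k))$. For $\mathbf x\in\{\mathbf x^0,\mathbf x^1\}$ we have $\vartheta_i(\mathbf X(k))-\vartheta_i(\mathbf x)=a(X_j(k)-x_j)$. Hence

$$N-aD=\sum_kZ_k,\qquad Z_k=\xi\left(w\nu+\hat E[Wg]\right),\qquad|Z_k|\le2\tau p.$$

Since $E[\nu|\mathcal F_k]=0$ and $E_k[\xi]=e$, inequality (10) gives

$$|E_kZ_k|\le|e|s\le\sqrt{2\tau}\,\zeta. \tag{13}$$

We next bound the second moment. Because $v$ is $1$-Lipschitz on $[0,1]$,

$$w\,v_i(k)\le\hat E[W(u_{i,k}+|g|+a)]\le1+s+\tau pa.$$

Also $(\hat E[Wg])^2\le ws$. With $y=wE_k[\xi^2]=w(v(q)+e^2)$, it follows that

$$E_kZ_k^2\le y(1+\tau pa+2s).$$

By (12), $y\le\frac32(d+\tau\zeta)$. By (8), $y\le\tau+h|e|\le1+\sqrt{h\zeta}$. If $s>1$, the latter bound and (10) give $ys\le s^2+s\sqrt{h\zeta}\le4h\zeta$. Thus $ys\le y+4h\zeta$ in all cases, and

$$E_kZ_k^2\le C(1+\tau pa)d+C\tau p\zeta. \tag{14}$$

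Since $Z_k$ is $\mathcal G_{k+2}$-measurable, Lemma 1 applies separately to even and odd $k$. Together with (13) and (14), it yields

$$|N-aD|\le C\sqrt{L(1+\tau pa)\bar D}+C\sqrt\tau\,pL.$$

By (11) and $1+\tau pa\le2p$, we may replace $\bar D$ by $D$ after increasing the constants. ■

### D. Proof of Proposition 3

We keep the notation of Appendix C. For every node $l$, $|\bar u_l(k)-u_l(k)|\le|e_l(k)|$. Consequently,

$$\bar u_l(k)\ge u_l(k)/2\qquad\text{unless}\qquad4p\chi_l(k)\ge1. \tag{15}$$

Define $\phi(\mathbf x)=\min\{1,v(q)/(\tau\kappa u_{i,k}(\mathbf x))\}$. If $\bar u_j(k-1)\ge u_j(k-1)/2$, then $v(q)\ge\kappa u_j(k-1)/2$, and so $Wv(q)\ge\tau\kappa\phi/2$. Using (15) and $0\le\phi\le1$, we obtain in all cases

$$w\,v(q)\ge\frac{\tau\kappa}2\Big(E_k[\phi(\mathbf X(k))]-|e|-4p\chi_j(k-1)\Big).$$

Applying (15) to node $i$ and using Proposition 1 gives $\sum_k\phi(\mathbf X(k))\ge\Psi_{ij}^\tau/2-Cp^2L$. By Lemma 1, the corresponding conditional means sum to at least $\Psi_{ij}^\tau/4-Cp^2L$. Since $e^2\le\chi_j(k-1)$, we also have $\sum_k|e|\le C\sqrt{pLT}$. Inequalities (11) and (12) now give

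$$D\ge\frac{\tau\kappa}{24}\left(\Psi_{ij}^\tau-Cp^2L-C\sqrt{pLT}\right)-C\tau pL.$$

For an excited pair, (6) and $\Lambda\le p$ therefore imply

$$D\ge\frac{\tau\kappa T}{200\Lambda}\ge\tau p^2L. \tag{16}$$

Both $a$ and $\hat a_{ij}$ satisfy (5), and $\sqrt\tau\,pL\le\sqrt{LD}$ by (16). Hence $\Delta=|\hat a_{ij}-a|$ satisfies

$$\Delta^2\le CL(1+\tau pa+\tau p\Delta)/D.$$

Since $(L\tau p/D)^2\le L/D$, solving this quadratic inequality gives $\Delta^2\le CL(1+\tau pa)/D$. The claim follows from (16). ■

### E. Proof of Proposition 4

The first two parts rest on the inequality

$$\Lambda\min\{1,t\}\ge1+\log t,\qquad0<t\le p. \tag{17}$$

By (6), we may assume $T\ge8\Lambda$.

(a) Since $v_j(k-1)\ge\kappa\bar u_j(k-1)$, inequality (17) gives

$$\Lambda(\Psi_{ij}^1+\Psi_{ji}^1)\ge\sum_{k=1}^{T-1}\left(2+\log\frac{\bar u_i(k-1)\bar u_j(k-1)}{\bar u_i(k)\bar u_j(k)}\right)\ge2(T-\Lambda).$$

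The last step holds because the logarithms telescope and all $\bar u_l(k)$ lie in $[1/p,1]$. One of the two pairs is therefore excited.

(b) Let $\tau$ be the largest power of two not exceeding $\min\{1,1/(2\kappa B_{ij})\}$. Since $B_{ij}\le2/\gamma$ and $\gamma/\kappa\ge2/p$, we have $\tau\in\mathcal T$. Also $1/(\kappa\tau)\le\max\{1/\kappa,4B_{ij}\}$. For $k\ge2$, put

$$t_k=\frac{\min\{\bar u_i(k-2),\ v_j(k-1)/(\tau\kappa)\}}{\bar u_i(k)}\le p.$$

The $k$-th summand of $\Psi_{ij}^\tau$ is at least $\min\{1,t_k\}$. Since $\log\min\{1,1/x\}\ge-x$ for $x>0$,

$$\log t_k\ge\log\frac{\bar u_i(k-2)}{\bar u_i(k)}-\tau\kappa\frac{\bar u_i(k-2)}{v_j(k-1)}.$$

Summing (17) over $2\le k\le T-1$ gives $\Lambda\Psi_{ij}^\tau\ge T-2\Lambda-\tau\kappa B_{ij}T\ge T/4$.

(c) Let $S=\{i:a_{ji}\ge\eta\}$ and $\eta'=\min\{\eta,\gamma\}$. Put

$$Y_1=\sum_{i\in S}X_i(k-1),\qquad Y_0=|S|-Y_1,\qquad V=\sum_{i\in S}v_i(k-2).$$

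The constraints on $\mathbf\Theta$ imply $\vartheta_j(\mathbf X(k-1))\ge\eta'(1+Y_1)$ and $1-\vartheta_j(\mathbf X(k-1))\ge\eta'(1+Y_0)$. Given $\mathcal F_{k-2}$, each $Y\in\{Y_0,Y_1\}$ is a sum of independent Bernoulli variables with total mean at least $V$. Therefore

$$E\left[\frac1{1+Y}\,\Big|\,\mathcal F_{k-2}\right]=\int_0^1E[t^Y|\mathcal F_{k-2}]\,dt\le\int_0^1e^{-V(1-t)}dt\le\frac2{1+V}.$$

Now $1/v(t)=1/t+1/(1-t)$ and $\sum_{i\in S}\bar u_i(k-2)\le1+V$. Thus the variable $\sum_{i\in S}\bar u_i(k-2)/v_j(k-1)$ has conditional mean at most $4/\eta'$. It is also bounded by $2p/\eta'$. Lemma 1 and (6) give

$$T\sum_{i\in S}B_{ij}\le(8T+CpL)/\eta'\le9T/\eta'.\qquad■$$

### F. Proof of Theorem 3

Let $\mathcal V$ be the space of matrices $[\mathbf U,\mathbf b]\in\mathbb R^{p\times(p+1)}$, with $\mathbf U$ required to be symmetric if $\rho=0$. If $\rho>0$, take $\epsilon\le\rho\gamma$, so that $M\ge p^2/\gamma$. In both cases $M$ no longer depends on $\epsilon$. The Fisher information on $\mathcal V$ is the quadratic form

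$$\mathcal I(\mathbf U,\mathbf b)=\sum_iE_\pi\frac{\lambda_i(\mathbf X)^2}{v(\vartheta_i(\mathbf X))},\qquad\lambda_i(\mathbf x)=\sum_jU_{ij}x_j+b_i.$$

Set $\beta_{ij}=1+a_{ij}/\gamma$ if $\rho=0$, and $\beta_{ij}=1/\gamma$ otherwise. Then $\sum_{i,j}\beta_{ij}\le M$. We claim that

$$\mathcal I(\mathbf U,\mathbf b)\ge\sum_{i,j}U_{ij}^2/\beta_{ij}. \tag{18}$$

Take $\mathbf X(0)\sim\pi$ and $\mathbf X=\mathbf X(1)$. Given $\mathbf X(0)$, the coordinates of $\mathbf X$ are independent with variances $v_j(0)\ge\gamma/2$. Since $v\le1/4$, this proves (18) for $\rho>0$.

For $\rho=0$, let $\varphi\in\{\vartheta_i,1-\vartheta_i\}$. Tilting the conditional law of $\mathbf X$ by $e^{-t\varphi}$, $t\ge0$, gives a product measure whose $j$-th coordinate has variance at least $v_j(0)e^{-ta_{ij}}$. Hence

$$E[\lambda_i^2e^{-t\varphi}|\mathbf X(0)]\ge\sum_jU_{ij}^2v_j(0)\,E[e^{-t(\varphi+a_{ij})}|\mathbf X(0)].$$

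Integrate over $t\ge0$, use $\varphi+a_{ij}\le\beta_{ij}\varphi$, and add the two choices of $\varphi$. This gives

$$\mathcal I(\mathbf U,\mathbf b)\ge\sum_{i,j}\frac{U_{ij}^2}{\beta_{ij}}Q_{ij},\qquad Q_{ij}=E_\pi\frac{v_j(0)}{v_i(1)}.$$

Stationarity and $t\ge1+\log t$ imply $Q_{ij}+Q_{ji}\ge2$. As $U_{ij}^2/\beta_{ij}$ is symmetric in $(i,j)$, claim (18) follows.

Let $\mathbf m=E_\pi\mathbf X\in[0,1]^p$. Jensen's inequality gives $\lambda_i(\mathbf m)^2\le\mathcal I(\mathbf U,\mathbf b)/4$. On the ellipsoid $\{\mathcal I\le1\}$, inequality (18) and the Cauchy–Schwarz inequality therefore give

$$U_{ij}^2\le\beta_{ij},\qquad b_i^2\le\tfrac12+2\sum_j\beta_{ij}.$$

Regard $\mathcal I$ as an operator on $\mathcal V$ with the Frobenius inner product. The trace of its inverse is the sum, over all matrix entries, of the largest squared value of that entry on the ellipsoid. Thus

$$\mathrm{tr}\,\mathcal I^{-1}\le3M+p/2\le4M. \tag{19}$$

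We now define the estimator. From the first half of the trajectory, estimate every $\vartheta_i(\mathbf x)$ by its empirical frequency, clipped to $[\gamma,1-\gamma]$, using $1/2$ for unvisited states. Call the result $\check\vartheta_i(\mathbf x)$. Let $\tilde{\mathbf\Theta}$ minimize over $\mathcal V$ the sum of squared one-step residuals on the last $n=\lfloor T/2\rfloor$ transitions, with weights $1/v(\check\vartheta_i(\mathbf X(k)))$.

Fix $p,\gamma$ and let $n\to\infty$. All transition probabilities are at least $\gamma^p$, so the following limits are uniform in $\mathbf\Theta$ and $\mu$. The state frequencies converge to $\pi$, and $\check\vartheta_i$ converges to $\vartheta_i$, in probability. The weighted Gram operator divided by $n$ therefore converges to $\mathcal I$, whose inverse is uniformly bounded by (19).

Let $\mathbf S_n$ be the score martingale on $\mathcal V$ formed with the true weights. Its covariance divided by $n$ converges to $\mathcal I$. Conditioning on the first half shows that using the estimated weights changes the score by $o_P(\sqrt n)$. The normal equations give

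$$\sqrt n(\tilde{\mathbf\Theta}-\mathbf\Theta)=\mathcal I^{-1}\mathbf S_n/\sqrt n+o_P(1).$$

By (19), the first term has second moment at most $4M+o(1)$. Markov's inequality yields $P_\mu(n\|\tilde{\mathbf\Theta}-\mathbf\Theta\|_F^2\ge100M)\le1/4$ for all sufficiently large $n$. Choosing $\epsilon_1$ small enough completes the proof. ■
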